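\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}

\title{A Short Proof and a Boundary Correction for\\
Template Matching by Subsampled Circulant Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsieh, Lu, and Pei locate a template of size $K$ in a signal of size $N$ by
downsampling with two co-prime factors $\alpha,\beta$, where
$K\le\alpha<\beta\le N$ and $\alpha\beta>N$. Their main theorem concerns a
uniformly random $\pm1$ signal and a template copied from position $m$. It bounds
the failure probability by $O(\alpha e^{-K/(8\ell)}+\ell/K)$, where
$\ell=\lceil N/\alpha\rceil$, at a cost of $O(N+\beta\log\beta)$ additions and
$O(\beta\log\beta)$ multiplications. This paper derives the bound from a single
tail estimate, obtained by charging each product of two bits to the later bit.
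The proof covers the original algorithm for every $m\ge\beta$. For smaller $m$,
we show that the printed statement can fail, and that one more FFT correlation per
factor restores it for all $m$ within the same cost bounds. When $N\ge2K$, the
term $\ell/K$ improves to $e^{-K/(384\ell)}$.
\end{abstract}

\noindent\textbf{Keywords:} Cross-correlation, Martingale, Subsampling, Template matching

\section{Introduction}\label{sec:intro}
In template matching, one looks for the position at which a short vector
$\bm t\in\mathbb R^K$ occurs in a long vector $\bm x\in\mathbb R^N$. When
similarity is measured by cross-correlation, the problem is
\begin{equation}\label{eq:corr}
\arg\max_{0\le p<N}c_p,\qquad c_p=\sum_{j=0}^{K-1}t_j\,x_{p+j}.
\end{equation}
For a random binary signal, the correct position produces a peak that stays
visible when many of the $c_p$ are added together. Earlier work on this situation
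falls into three groups.
\begin{itemize}
\item Synchronization: Hassanieh et al.\ \cite{HAKI} speed up GPS locking by
aliasing the signal. Andoni et al.\ \cite{AHIK} find the shift of a random code in
sublinear time.
\item Matching with co-prime factors: Hsieh, Lu, and Pei \cite{HLP} add up the
correlations along residue classes modulo two factors and combine the two winning
classes by the Chinese Remainder Theorem (CRT). Janakiraman et al.\ \cite{JVNC}
analyze a related sparse Fourier scheme with a peeling decoder.
\item Products of random signs: Mercer \cite{Mercer} uses the independence of the
products in an aperiodic autocorrelation at one lag. Haupt et al.\ \cite{HBRN}
treat dependent products by splitting them into independent groups.
\end{itemize}

This paper gives a short proof of the main result of \cite{HLP}, which is
Theorem~5 there. The only earlier argument for it that we know is the original
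one. That argument computes means, variances, and covariances, and then applies a
Chernoff bound to the wrong classes and Chebyshev's inequality to the correct
class. We keep its threshold test, union bound, and use of CRT. There are two
differences.

(1) One estimate, Theorem~\ref{thm:tail}, handles the correct class and the wrong
classes alike. The moment calculations and Chebyshev's inequality disappear, and
the commutation theorems for circulant matrices are not needed. We also never
treat the products $t_jx_{p+j}$ as independent. The Chernoff step in \cite{HLP}
does so, although one product can occur twice in a class
(Section~\ref{sec:examples}). Our estimate uses the exponential-moment method of
Hoeffding \cite{Hoeffding} and Azuma \cite{Azuma}, with bits revealed in order as
in vertex exposure \cite{SS}. That method is standard and is written out below.
What makes it work here is that, for $N\ge2K$, each revealed bit completes at most
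three products of a class.

(2) The boundary is accounted for. If a factor does not divide $N$, the algorithm
of \cite{HLP} counts the first few positions twice, and its guarantee ``for any
$m$'' is false in general. We prove the guarantee for the unchanged algorithm at
every position that is not counted twice, and for all positions once the
duplicates are subtracted. A single proof covers both statements.

\section{Notations}\label{sec:notations}
Indices of $\bm x$ are taken modulo $N$, so $c_p$ is defined for every integer $p$
and has period $N$. Throughout, $x_0,\dots,x_{N-1}$ are independent uniform signs,
$0\le m<N$ is fixed, and $t_j=x_{m+j}$ for $0\le j<K$. In particular, $c_m=K$.

The downsampling factors $M_1,M_2$ are co-prime and satisfy $M_1M_2>N$. As in
\cite[Section~3.5]{HLP}, they lie between the two sizes: $K\le M_1,M_2\le N$. Put
\[
\alpha=\min(M_1,M_2),\qquad \beta=\max(M_1,M_2),\qquad \ell=\lceil N/\alpha\rceil .
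\]
The letter $M$ stands for either factor, and $L=\lceil N/M\rceil$. Then
\begin{equation}\label{eq:sizes}
L\le\ell,\qquad N\le LM<N+M\le 2N .
\end{equation}
All constants in $O(\cdot)$ are absolute.

\section{Proposed Proof}\label{sec:proof}
We first recall the algorithm of \cite{HLP}. Its FFT step is read as a correlation,
and its maximum as running over $0\le k<M$, in agreement with
\cite[Section~3.3]{HLP}. Steps 1--3 are carried out for both $M=M_1$ and $M=M_2$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1} (Hsieh, Lu, and Pei). Input: $\bm x,\bm t$. Output: $\hat m$.
\begin{enumerate}
\item Compute $y_k=\sum_{i=0}^{L-1}x_{k+iM}$ for $0\le k<M+K$.
\item Compute $r_k=\sum_{j=0}^{K-1}t_j\,y_{k+j}$ for $0\le k<M$ by FFT.
\item Choose $\tilde m\in\arg\max_{0\le k<M}r_k$ and form the set of integers
$S_M=\{\tilde m+iM:0\le i<L\}$.
\item Return the element $\hat m$ of $S_{M_1}\cap S_{M_2}$, if there is one.
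\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Downsampling and convolution}
Exchanging the sums in Steps 1 and 2 gives
\begin{equation}\label{eq:fold}
r_k=\sum_{p\in B_k}c_p,\qquad B_k=\{k,\,k+M,\,\dots,\,k+(L-1)M\}.
\end{equation}
The classes $B_0,\dots,B_{M-1}$ partition $[0,LM)$. The positions $N\le p<LM$
therefore repeat the positions $0\le p<LM-N$.

The \emph{corrected algorithm} removes these repetitions: after Step 2, it
subtracts $c_p$ from $r_{p\bmod M}$ for each $N\le p<LM$. For this version,
\eqref{eq:fold} holds with $B_k$ replaced by $B_k\cap[0,N)$.

\subsection{Noise in one class}
The following estimate contains all the probabilistic work.

\begin{theorem}\label{thm:tail}
Let $k$ be an integer, and let $B\subseteq\{k,k+M,\dots,k+(L-1)M\}$ have no element
congruent to $m$ modulo $N$. Set $d=3$ if $N\ge2K$ and $d=4$ otherwise. Then
$Z=\sum_{p\in B}c_p$ satisfies, for every $z>0$,
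\[
\Pr[Z\ge z]\le e^{-z^2/(2dKL)}
\qquad\text{and}\qquad
\Pr[Z\le -z]\le e^{-z^2/(2dKL)} .
\]
\end{theorem}

\begin{proof}
Rotating $\bm x$ and translating $B$, we may take $m=0$. Then $Z$ is a sum of at
most $KL$ terms $x_jx_w$, where $p\in B$, $0\le j<K$, and $w=(p+j)\bmod N$. By
hypothesis $w\ne j$. Charge each term to $v=\max(j,w)$, and let $n_v$ be the number
of terms charged to $v$.

We claim that $n_v\le d$. If $N<2K$, then $L\le2$ and each $c_p$ has at most two
terms containing $x_v$, so $n_v\le4$. Let $N\ge2K$. A term charged to $v$ is
determined by its lag $w-j$, which is congruent to $p$ modulo $N$. The lag lies in
$(-K,K)$ if $v<K$, and in $(v-K,v]$ if $v\ge K$. Both ranges have fewer than
$2K\le N$ integers, so $n_v$ is at most the number of points of $B$ on an arc of
$\mathbb Z_N$ with fewer than $2M$ points. Represent $\mathbb Z_N$ by $[k,k+N)$,
which contains $B$. The arc becomes at most two intervals. As the points of $B$ are
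at least $M$ apart, the shorter interval holds at most one of them and the longer
at most two. Hence $n_v\le3$.

Grouping the terms by their charge gives $Z=\sum_v a_vx_v$, where $a_v$ depends
only on $x_0,\dots,x_{v-1}$ and $|a_v|\le n_v$. For real $\lambda$,
\[
E\bigl[e^{\lambda a_vx_v}\mid x_0,\dots,x_{v-1}\bigr]
=\cosh(\lambda a_v)\le e^{\lambda^2n_v^2/2}.
\]
Average over $x_{N-1},\dots,x_0$ in turn. Since
$\sum_v n_v^2\le d\sum_v n_v\le dKL$, this gives
$E[e^{\lambda Z}]\le e^{\lambda^2dKL/2}$. Markov's inequality with
$\lambda=\pm z/(dKL)$ yields both bounds.
\end{proof}

\subsection{Success probability and computation cost}
We can now prove Theorem~5 of \cite{HLP}, with its exponent $1/8$ and its full
range of factors.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:notations}, consider either
\begin{enumerate}
\item[(a)] Algorithm 1, with $m\ge M\lceil N/M\rceil-N$ for both factors $M$
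(which holds whenever $m\ge\beta$), or
\item[(b)] the corrected algorithm, with any $m$.
\end{enumerate}
Then $\hat m=m$ with probability at least
\[
1-O\bigl(\alpha e^{-K/(8\ell)}\bigr)-O(\ell/K).
\]
If $N\ge2K$, the failure probability is at most
$4\alpha e^{-K/(8\ell)}+2e^{-K/(384\ell)}$. Both algorithms use
$O(N+\beta\log\beta)$ additions and $O(\beta\log\beta)$ multiplications.
\end{theorem}

\begin{proof}
Suppose that Step 3 selects $\tilde m=m\bmod M$ for both factors. Then
$m\in S_{M_1}\cap S_{M_2}$. By CRT it is the only common element, because
$S_{M_1}\subseteq[0,M_1M_2)$. It therefore suffices to bound the probability $P_M$
that Step 3 errs for one factor $M$.

In both (a) and (b), the position $m+N$ lies in no class. So $m$ is the only summed
position congruent to $m$ modulo $N$, and Theorem~\ref{thm:tail} applies to every
sum $Z_k=\sum_{p\in B_k\setminus\{m\}}c_p$. By \eqref{eq:fold}, the correct class
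has $r_k=K+Z_k$ and the others have $r_k=Z_k$. An error forces $Z_k\ge7K/8$ in some
wrong class or $Z_k\le-K/8$ in the correct class. Thus
\begin{equation}\label{eq:PM}
P_M\le(M-1)\,e^{-49K/(128dL)}+e^{-K/(128dL)}.
\end{equation}

If $N<2K$, then $M<2K$ and $L\le2$, so $P_M\le2Ke^{-K/1024}=O(1/K)$, as required.

If $N\ge2K$, then $d=3$, and $49/384>1/8$. We may assume $K\ge8\ell$, since
otherwise the claimed failure bound exceeds $1$. Using \eqref{eq:sizes} and the
fact that $se^{-s}$ decreases for $s\ge1$, we get
\[
Me^{-K/(8L)}\le\frac{2N}{L}\,e^{-K/(8L)}
\le\frac{2N}{\ell}\,e^{-K/(8\ell)}\le2\alpha\,e^{-K/(8\ell)} .
\]
Hence \eqref{eq:PM} gives $P_M\le2\alpha e^{-K/(8\ell)}+e^{-K/(384\ell)}$ for each
factor. Adding the two bounds proves the explicit estimate, and
$e^{-K/(384\ell)}\le384\ell/K$ gives the asymptotic one.

For the cost, Step 1 takes at most $(M+K)L\le4N$ additions. Step 2 takes
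$O(M\log M)$ additions and multiplications, using FFTs padded to a power of two of
size at least $M+K$. The correction needs fewer than $M$ values $c_0,c_1,\dots$,
which are obtained by repeating Step 2 with $x_0,\dots,x_{M+K-1}$ in place of
$\bm y$. Steps 3 and 4 scan for a maximum and merge two sorted lists, using $O(N)$
additions and comparisons.
\end{proof}

\section{Two Examples}\label{sec:examples}
These examples justify the remarks on \cite{HLP} made in Section~\ref{sec:intro}.
They are not used in the proof.

\emph{The products in a class can be dependent.} Let $m=0$, let $M=K$ be even, and
let $N\ge2K$ be a multiple of $K$. The class $B_{K/2}$ contains both $K/2$ and
$N-K/2$, and the product $x_0x_{K/2}$ occurs in both $c_{K/2}$ and $c_{N-K/2}$.

\emph{The restriction in Theorem~\ref{thm:main}(a) cannot simply be dropped.} Take
$K\ge2$, $N=2K$, $M_1=K$, $M_2=K+1$, and $m=0$. For the factor $M_2$, the
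uncorrected algorithm computes
\[
r_0=K+c_{K+1},\qquad r_{K-1}=c_{K-1}+c_{2K}=K+c_{K-1}.
\]
Let $D=c_{K-1}-c_{K+1}$. The reflection $x_v\mapsto x_{K-1-v}$ exchanges $c_p$ and
$c_{-p}$, so $D$ has a symmetric distribution. The bit $x_K$ occurs in exactly one
term of $D$, so flipping it changes $D$, and $\Pr[D=0]\le1/2$. Therefore
$\Pr[D>0]\ge1/4$. On this event $\tilde m\ne0$, so $0\notin S_{M_2}$ and the
algorithm fails. The failure bound stated in \cite{HLP} for these parameters is
$O(Ke^{-K/16}+1/K)$, which tends to zero.

\section{Conclusions and Future Work}
For random binary signals, the guarantee of \cite{HLP} follows from one count: a
bit completes at most three products of a class, or four when $N<2K$. The
guarantee holds for the original algorithm at all positions that are counted once,
and for the corrected algorithm at every position. We have not optimized the
constants or treated noisy signals.

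\end{document}
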